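# Multi-Index Regression under Local Privacy with Few Rounds of Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-index models are a standard remedy for the curse of dimensionality. If a $\beta$-smooth regression function of $d$ covariates depends on only $k$ unknown linear combinations of them, it can be learned at the $k$-dimensional rate. We determine how much of this advantage survives when each of $n$ users releases data under $\varepsilon$-local differential privacy. Write the squared risk as $(n\varepsilon^2)^{-2\beta/(2\beta+d_{\rm eff})}$, up to logarithmic factors. We prove that $d_{\rm eff}=d+k$ with one round of interaction, and that $d_{\rm eff}=\max\{d,2k\}$ with unrestricted interaction. Both rates are attained without knowledge or smoothness of the covariate density. When the density is known, we find the minimax rate for every number of rounds and every strength of the low-frequency signal that identifies the index space. For a fixed positive strength, a second round lowers $d_{\rm eff}$ from $d+k$ to $2k$. For intermediate strengths, a third round gives a further polynomial gain. More than three rounds never improve the exponent. Our protocols use one bit per user.

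## 1 Introduction

Regression models are increasingly fitted to records that stay on personal devices. Under local differential privacy (LDP), users randomize their messages before sending them, so the server never has to be trusted. This protection is expensive in nonparametric problems. For Lipschitz regression on $d$ covariates, the optimal private rate is the non-private rate in dimension $2d$ [6, 15].

Without privacy, the usual way to avoid slow rates is to assume structure. The multi-index model lets the response depend on an unknown $k$-dimensional projection of the covariates, through an unknown link. It is a basic model of feature learning, and not knowing the projection does not change the exponent of the rate [5, 13].

Under local privacy, the server must decide what to ask before it knows which projection matters. It can collect data in rounds and adapt its questions, but rounds are slow and systems use few of them [10, 20]. Two questions follow. Does index structure still remove the curse of dimensionality? How many rounds are needed to exploit it? To our knowledge, both were open even for $k=1$.

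The table gives the effective dimension $d_{\rm eff}$ in the two extreme cases of our results, for a known covariate density.

| Links | One round | Two or more rounds |
|---|---|---|
| Arbitrary smooth links | $d+k$ | $\max\{d,2k\}$ |
| Fixed positive signal strength | $d+k$ | $2k$ |

**Our Contributions.**

- **Minimax Rates:** We find the optimal rate, up to logarithmic factors, for every smoothness, number of indices, signal strength and number of rounds. The lower bounds allow users to be queried repeatedly.
- **PSE Algorithm:** We give a Pilot, Screening and Estimation protocol. Its screening round compares all candidate index spaces at once, at nearly the cost of detecting that a signal is present.
- **Unknown Design:** For arbitrary smooth links, we attain the same rates when the covariate density is unknown and only bounded above and below. The interactive protocol then uses logarithmically many rounds.
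- **Implications:** If $d\ge2k$, the best worst-case private rate is the non-private rate of a regression with no structure at all. If $d\le 2k$, an unknown index space does not affect the exponent, provided that interaction is allowed.

**Related literature.** Private rates for density estimation and unstructured regression appear in [6, 7, 12, 15]. Interaction does not improve the rates for smooth density and distribution estimation [7, 18]. It does help with quadratic functionals [8] and high-dimensional linear classification [10, 11].

The closest work is by Acharya, Canonne, Sun and Tyagi [1]. They show that interaction helps in estimating a block-sparse mean, by first locating the block and then estimating its entries. We use the same division of labor. Here, however, the candidate supports are heavily overlapping neighborhoods of subspaces. At frequency resolution $K$, testing each separately costs order $K^{k(d-k)+k}$, while our screening costs order $K^d$. Moreover, an unknown rough density destroys the sparsity of the coefficients that users can report.

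We borrow several tools. Screening is a private version of precision sampling [2]. The concentration of the spectrum of a ridge function is classical [9]. Our pilot uses weighted average derivatives, as in [16]. Arya and Song [3] use a first batch to estimate a pilot index that guides later batches in contextual bandits. Our treatment of unknown designs follows greedy sparse minimization [19]. The lower bounds use the product form of interactive transcripts and the Fisher information method of [4]; see also [17].

## 2 Problem Setup

Users $i=1,\dots,n$ hold i.i.d. records $Z_i=(X_i,Y_i)$ with $X_i\in\mathcal X=[-\frac12,\frac12]^d$. For some $1\le k<d$,
$$
\mathbb E[Y\mid X=x]=f(x)=g(Ux),\qquad U\in\mathbb R^{k\times d},\quad UU^\top=I_k. \tag{2.1}
$$
The *link* $g$ and the *index space* $V$, which is the row space of $U$, are unknown.

**Assumption 1 (Smoothness).** Let $\beta>0$ and $r=\lceil\beta\rceil-1$. The partial derivatives of $g:\mathbb R^k\to\mathbb R$ of orders $0,\dots,r$ are bounded by $L$. Those of order $r$ are $(\beta-r)$-Hölder with constant $L$.

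**Assumption 2 (Design).** We have $|Y|\le1$. The density $p$ of $X$ satisfies $0<p_{\min}\le p\le p_{\max}$ on $\mathcal X$, where $p_{\min}\le1\le p_{\max}$.

Fix $0<a_0<\frac12$ and $\mathcal X_0=[-a_0,a_0]^d$. The risk of an estimator is
$$
\mathcal R(\hat f,f)=\mathbb E\int_{\mathcal X_0}(\hat f-f)^2 .
$$
Measuring the error in the interior excludes boundary effects, which we do not study.

**Protocols.** In each of $M$ rounds, any set of users may send messages from a countable alphabet. The law of a message may depend on the sender's record, on public randomness, and on all messages of earlier rounds. Given the public randomness and the records, a transcript $\tau$ has probability $\prod_i q_i(\tau\mid z_i)$. Here $q_i$ is the product of the probabilities of user $i$'s messages. The protocol is *$\varepsilon$-LDP* if
$$
q_i(\tau\mid z)\le e^{\varepsilon}q_i(\tau\mid z')
$$
for all $i,z,z'$ and every possible transcript $\tau$ of the first $m\le M$ rounds. This is the fully interactive model of [17].

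Throughout, $0<\varepsilon\le1$, $N=n\varepsilon^2$ and $\ell=\log N$.

**Signal strength.** Fix a smooth window $0\le w\le1$ that is even in each coordinate, equals one on $\mathcal X_0$, and is supported inside $\mathcal X$. We require $|\hat w(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. For example, convolve the indicator of a cube with a normalized product of rescaled copies of the standard bump $e^{-1/(1-t^2)}$.

Let $(\phi_\omega)_{\omega\in\mathbb Z^d}$ be the real trigonometric basis of $L^2(\mathcal X)$. Thus $\phi_0=1$, and each pair $\pm\omega$ indexes $\sqrt2\cos(2\pi\omega^\top x)$ and $\sqrt2\sin(2\pi\omega^\top x)$. Fix $K_0\ge1$, and let $B(f)$ be the matrix with columns
$$
\int f\,\nabla(w\phi_\omega),\qquad |\omega|\le K_0 .
$$
These weighted average derivatives lie in $V$, because $f$ is constant in directions orthogonal to $V$.

**Assumption 3 (Signal strength).** The $k$th singular value of $B(f)$ is at least $\lambda\ge0$.

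Let $\mathcal F(\lambda)$ be the class of models satisfying (2.1) and Assumptions 1–3.

**Remark 1.** Assumption 3 is empty when $\lambda=0$. A fixed $\lambda>0$ is the usual nondegeneracy condition for average derivative methods.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal X)$, and $\Pi_W$ for the projector onto a subspace $W$. Constants, including those in $\lesssim$, depend only on $d,k,\beta,L,p_{\min},p_{\max},a_0,K_0$ and $w$. We assume that $N$ exceeds such a constant. Protocols may use these parameters and $\lambda$.

Our estimators target $F=wf$, which equals $f$ on $\mathcal X_0$. For a resolution $2\le K\le N$, a $k$-dimensional subspace $W$ and $t\in[0,1]$, define
$$
\Lambda(W,t)=\{\omega\in\mathbb Z^d:\ |\omega|\le K,\ \operatorname{dist}(\omega,W)\le \ell^3+Kt\}.
$$
For $t=1$, this is the whole frequency ball $\Lambda_K$. The following lemma is proved in Section SM2.

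**Lemma 2.1.** Under (2.1) and Assumption 1:

1. $|\Lambda(W,t)|\lesssim K^k(\ell^3+Kt)^{d-k}$.
2. If $\|\Pi_V-\Pi_W\|_{\rm op}\le t$, then $\Lambda(V,0)\subseteq\Lambda(W,t)$.
3. Some $F^\circ\in\operatorname{span}\{\phi_\omega:\omega\in\Lambda(V,0)\}$ satisfies $\|F-F^\circ\|_\infty\lesssim K^{-\beta}$.

## 3 PSE Algorithm for Private Multi-Index Regression

### 3.1 Background on randomized response and precision sampling

Let $T$ be a statistic with $|T|\le b$, where $b\ge1$, and put $c_\varepsilon=(e^\varepsilon+1)/(e^\varepsilon-1)\le3/\varepsilon$. To *measure* $\mathbb ET(Z)$, the server recruits $m$ users who have not spoken before. Each sends $+1$ with probability $\frac12+T(Z_i)/(2bc_\varepsilon)$, and $-1$ otherwise. This is $\varepsilon$-LDP. The average message times $bc_\varepsilon$ is unbiased, and its error is sub-Gaussian with variance proxy
$$
9b^2/(m\varepsilon^2). \tag{3.1}
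$$
Several statistics are measured on disjoint groups, so their errors are independent. The groups have equal size unless stated otherwise.

Let $\theta_\omega$, $\omega\in\Lambda$, be the means of such statistics, possibly shifted by constants known to the server. Define the *energy* of $A\subseteq\Lambda$ by $E(A)=\sum_{\omega\in A}\theta_\omega^2$. Algorithm 1 estimates many energies at once by measuring the coefficients with random, unequal precision.

> **Algorithm 1: Private precision sampling** (one round, $n'$ users)
>
> 1. Set $D=|\Lambda|$, $\sigma^2=864b^2\ell^2/(n'\varepsilon^2)$ and $\Delta=D\sigma^2$.
> 2. Draw independent $j_\omega$ uniformly from $\{1,\dots,D\}$. Set $H=\sum_\omega1/j_\omega$.
> 3. Measure $\theta_\omega$ with $\lfloor n'/(Hj_\omega)\rfloor$ users, obtaining $\hat\theta_\omega$. Use zero if the group is empty.
> 4. Set $e_\omega=\max\{\hat\theta_\omega^2,\Delta\}\,\mathbf 1\{|\hat\theta_\omega|\ge2\sigma\sqrt{j_\omega}\}$ and $\hat E(A)=\sum_{\omega\in A}e_\omega$.

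### 3.2 Tube selection and estimation

Choose a $1/K$-net of the $k$-dimensional subspaces, in the operator norm of their projectors, with at most $(3K)^{d^2}$ elements. For $W$ in the net, call $\Lambda(W,1/K)$ a *tube*. Let $\mathcal S$ be the family of tubes, and put $s=K^k\ell^{3d}$. By Lemma 2.1, every tube has $O(s)$ elements, and some $S^*\in\mathcal S$ contains $\Lambda(V,0)$.

Suppose that $p$ is known. Then $\theta_\omega=\langle F,\phi_\omega\rangle$ is the mean of the bounded statistic $Yw(X)\phi_\omega(X)/p(X)$. Likewise, the entries of $B(f)$ are the means of $Y\partial_j(w\phi_\omega)(X)/p(X)$. In all our protocols, users are divided equally among rounds. We write $\operatorname{clip}$ for truncation to $[-1,1]$.

> **Algorithm 2: PSE** (three rounds)
>
> 1. *Pilot.* Measure $B(f)$. Let $\hat V$ be spanned by the $k$ leading left singular vectors of the estimate. For a large constant $C_0$, set
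> $$\bar\rho=\min\{1,\ C_0\sqrt{\ell}/(\lambda\sqrt N)\},\qquad\Lambda=\Lambda(\hat V,\bar\rho).$$
> 2. *Screening.* Run Algorithm 1 on $(\theta_\omega)_{\omega\in\Lambda}$. Choose $\hat S\in\mathcal S$ minimizing $\hat E(\Lambda\setminus S)$.
> 3. *Estimation.* Measure $\theta_\omega$ again for $\omega\in\hat S\cap\Lambda$. Return $\operatorname{clip}\big(\sum_{\omega\in\hat S\cap\Lambda}\hat\theta_\omega\phi_\omega\big)$.

The last two steps can be replaced by a less accurate single round, which we call the *direct fit*. For each tube $S$, take a $1/N$-net in supremum norm of
$$
\{h\in\operatorname{span}\{\phi_\omega:\omega\in S\cap\Lambda\}:\ \|h\|_\infty\le2\}.
$$
The union $\mathcal H$ of these nets can be chosen with $\log|\mathcal H|\lesssim s\ell$. Measure all $\theta_\omega$, $\omega\in\Lambda$, and return a minimizer over $\mathcal H$ of
$$
\|h\|^2-2\sum_{\omega\in\Lambda}\hat\theta_\omega\langle h,\phi_\omega\rangle. \tag{3.2}
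$$

This gives two protocols with two rounds. The first omits the pilot and takes $\Lambda=\Lambda_K$. The second runs the pilot and then the direct fit.

### 3.3 Estimation without a known design

Now suppose that $p$ is unknown, and take $\Lambda=\Lambda_K$. For one round, measure $\mu_\omega=\mathbb E[Yw(X)\phi_\omega(X)]$ for $|\omega|\le K$, and $p_\omega=\mathbb E\phi_\omega(X)$ for $|\omega|\le2K$. Replace (3.2) by
$$
\sum_{|\omega|\le2K}\hat p_\omega\langle h^2,\phi_\omega\rangle-2\sum_{|\omega|\le K}\hat\mu_\omega\langle h,\phi_\omega\rangle. \tag{3.3}
$$

With interaction, screening sees the coefficients of $pF$, which need not concentrate on a tube. We therefore screen residuals repeatedly. For a current fit $h$, define
$$
G(h)=p\,(\operatorname{clip}h-F)+(h-\operatorname{clip}h).
$$
The coefficients of the first term are the means of the bounded statistics $(\operatorname{clip}h(X)-w(X)Y)\phi_\omega(X)$. The server knows the second term.

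> **Algorithm 3: Iterated screening** ($2J$ rounds)
>
> Start with $h_0=0$ and $A_0=\emptyset$. For $t=1,\dots,J$:
>
> 1. Run Algorithm 1 on the coefficients of $G(h_{t-1})$ in $\Lambda_K$. Choose $S_t\in\mathcal S$ maximizing $\hat E(S)$, and set $A_t=A_{t-1}\cup S_t$.
> 2. Measure the same coefficients on $A_t$, obtaining $\hat G_\omega$. Set $h_t=h_{t-1}-p_{\max}^{-1}\sum_{\omega\in A_t}\hat G_\omega\phi_\omega$.
>
> Return $\operatorname{clip}h_J$.

## 4 Risk bounds

Put $\rho=\min\{1,1/(\lambda\sqrt N)\}$, with $\rho=1$ if $\lambda=0$. Let $r_{\rm or}=N^{-2\beta/(2\beta+2k)}$, which is the private rate when $V$ is known. Define
$$
\begin{aligned}
r_1&=N^{-\frac{2\beta}{2\beta+d+k}},\\
r_2&=\max\Big\{r_{\rm or},\ \min\Big\{N^{-\frac{2\beta}{2\beta+d}},\ \big(\rho^{d-k}/N\big)^{\frac{2\beta}{2\beta+d+k}}\Big\}\Big\},\\
r_M&=\max\Big\{r_{\rm or},\ \big(\rho^{d-k}/N\big)^{\frac{2\beta}{2\beta+d}}\Big\},\qquad M\ge3 .
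\end{aligned}
$$
We show that $r_M$ is the minimax rate with $M$ rounds. The proofs are in Section SM3.

### 4.1 Fundamental limits

**Theorem 4.1 (Risk lower bound).** There are constants $c,\lambda_0>0$ with the following property. For every $0\le\lambda\le\lambda_0$, every $M\ge1$, and every estimator based on an $M$-round $\varepsilon$-LDP protocol,
$$
\sup_{\mathcal F(\lambda)}\mathcal R(\hat f,f)\ge c\,r_M .
$$
This holds even if $X$ is known to be uniform and $Y\in\{-1,1\}$.

**Remark 2.** The bound for $M=1$ remains valid if $V$ is revealed after the messages have been collected. The loss comes from having to ask the questions before $V$ is known.

### 4.2 Risk upper bounds

A single round attains its lower bound without knowledge of the design.

**Theorem 4.2.** The direct fit (3.3) with $K=N^{1/(2\beta+d+k)}$ satisfies
$$
\sup_{\mathcal F(0)}\mathcal R(\hat f,f)\le C(\log N)^C\,r_1 .
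$$

**Risk analysis when the design is known.** Since $r_M=r_3$ for all $M\ge3$, only two cases remain.

**Theorem 4.3.** Suppose that $p$ is known. Let $M\in\{2,3\}$ and $K=r_M^{-1/(2\beta)}$. For $M=3$, use Algorithm 2. For $M=2$, use the first two-round protocol if the first term attains the minimum in $r_2$, and the second protocol otherwise. Then
$$
\sup_{\mathcal F(\lambda)}\mathcal R(\hat f,f)\le C(\log N)^C\,r_M .
$$

**Remark 3 (Effect of signal strength).** If $\lambda\le N^{-1/2}$, then $r_2=r_3=N^{-2\beta/(2\beta+\max\{d,2k\})}$. If $\lambda>0$ is fixed, then $\rho N^{1/(2\beta+2k)}\le1$ for large $N$, which gives $r_2=r_3=r_{\rm or}$. These are the two rows of the table in Section 1.

In between, all three rates can differ. For $\beta=k=1$, $d=8$ and $\lambda=N^{-5/14}$, they are $N^{-2/11}$, $N^{-4/11}$ and $N^{-2/5}$.

**Risk analysis when the design is unknown.** Additional rounds remove the need to know $p$.

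**Theorem 4.4.** Let $K=N^{1/(2\beta+\max\{d,2k\})}$ and $J=\lceil C_1\log N\rceil$, for a large constant $C_1$. Algorithm 3 satisfies
$$
\sup_{\mathcal F(0)}\mathcal R(\hat f,f)\le C(\log N)^C\,N^{-\frac{2\beta}{2\beta+\max\{d,2k\}}} .
$$

**Remark 4 (Projection pursuit).** The results for $\lambda=0$ extend to sums of a fixed number of functions of the form (2.1), with different index spaces. Apply Lemma 2.1 to each summand, and replace tubes by unions of that many tubes. The upper bound proofs are unchanged, and the lower bounds apply by inclusion.

## 5 Conclusion

We have determined the minimax rates of locally private multi-index regression, up to logarithmic factors. With one round, the exponent always depends on the ambient dimension. With interaction, this dependence disappears when $d\le2k$ or when the low-frequency signal is strong enough. For a known design, three rounds always attain the optimal exponent, and sometimes three are necessary.

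Several questions remain. We have not optimized the logarithms or the dependence of the constants on $d$. For an unknown design, we do not know whether a constant number of rounds suffices, or whether all the gains from $\lambda>0$ persist. Adaptation to $\beta$, $k$ and $\lambda$ is also open.

---

# Supplement Material

## SM1 A summary table of notations

| Notation | Description |
|---|---|
| $N$, $\ell$ | $n\varepsilon^2$ and $\log N$ |
| $V$, $\lambda$, $\rho$ | Index space, signal strength and pilot accuracy |
| $F$, $F^\circ$ | Windowed regression function and its approximation |
| $K$, $\Lambda$ | Frequency resolution and set of frequencies searched |
| $\mathcal S$, $S^*$, $s$ | Tubes, a tube containing $\Lambda(V,0)$, and $K^k\ell^{3d}$ |
| $E$, $\hat E$, $\Delta$ | Energy, its estimate, and the noise level of Algorithm 1 |
| $P_f$, $I_f(h)$ | Transcript law and Fisher information in direction $h$ |

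## SM2 Proofs for Section 2

### SM2.1 Proof of Lemma 2.1

The unit cubes centered at points of $\Lambda(W,t)$ are disjoint. They lie in the product of a ball of radius $K+\sqrt d$ in $W$ and a ball of radius $\ell^3+Kt+\sqrt d$ in $W^\perp$. Comparing volumes gives part 1.

Part 2 follows from $|\omega-\Pi_W\omega|\le|\omega-\Pi_V\omega|+Kt$.

For part 3, extend $F$ periodically. The extension has bounded Hölder norm of order $\beta$, since $w$ vanishes near the boundary. Let $0\le\chi\le1$ be smooth, even, equal to one near zero, and supported in the unit ball. Its inverse Fourier transform is a Schwartz kernel with integral one and vanishing moments of all positive orders. By Taylor's theorem,
$$
F_K=\sum_\omega\chi(\omega/K)\langle F,\phi_\omega\rangle\phi_\omega
\quad\text{satisfies}\quad\|F-F_K\|_\infty\lesssim K^{-\beta}.
$$

Next, use orthonormal coordinates $(u,v)\in V\times V^\perp$, with frequencies $(\xi,\eta)$. Fourier inversion in $u$ gives
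$$
\Big|\int w(u,v)e^{-2\pi i\eta^\top v}dv\Big|\le\int|\hat w(\xi,\eta)|\,d\xi\lesssim e^{-c\sqrt{|\eta|}}.
$$
The function $f$ is bounded and depends only on $u$, and $w$ has bounded support. Hence
$$
|\langle F,\phi_\omega\rangle|\lesssim e^{-c\sqrt{\operatorname{dist}(\omega,V)}}.
$$
Obtain $F^\circ$ by deleting the terms of $F_K$ outside $\Lambda(V,0)$. This changes the function by at most $CK^de^{-c\ell^{3/2}}\lesssim K^{-\beta}$ in supremum norm, because $K\le N$. ∎

## SM3 Proofs for Section 4

### SM3.1 Proof of Theorem 4.1

Take $X$ uniform and $Y\in\{-1,1\}$ with conditional mean $f(X)$. Replacing $\lambda$ by $\max\{\lambda,N^{-1/2}\}$ shrinks the class and leaves $\rho$ unchanged. We may therefore assume
$$
\lambda\ge N^{-1/2},\qquad N\lambda^2\rho^2=1 .
$$
The construction uses an integer $K$ with $K^{2\beta+2d}\ge N$. Each of the four choices of $K$ below satisfies this. It also uses small constants $c_1,c_2\in(0,1)$, with $c_2$ chosen first. In this proof, constants in upper bounds do not depend on $c_1$ or $c_2$.

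**Hard instances.** Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. For $b\in\{0,\frac1K,\dots,\frac{K-1}K\}^{d-k}$, define
$$
M_bx=x'+(b^\top x'')e_1,
$$
where $e_1$ is the first coordinate vector.

Divide this grid into cubic *cells* with $\lceil c_2\rho K\rceil$ points per side, and discard incomplete cells. Let $\mathcal B$ be the remaining grid, and let $\bar b$ be the lowest corner of the cell of $b$. Then
$$
|\mathcal B|\gtrsim K^{d-k},\qquad|\text{cell}|\ge(c_2\rho K)^{d-k},\qquad|b-\bar b|\lesssim c_2\rho .
$$

Let $\Psi\ne0$ be smooth and supported in $(-\frac12,\frac12)^k$, and put $\psi=\partial_1^d\Psi$. For $m\in\mathcal M=\{1,\dots,\lfloor a_0K/4\rfloor\}^k$, define
$$
\psi_{m,b}(x)=\psi(KM_bx-m).
$$
For fixed $b$, these functions have disjoint supports. If $|x''|_\infty\le a_0/(4d)$, their supports in $x'$ lie in $[-a_0,a_0]^k$. Thus
$$
\int_{\mathcal X_0}\psi_{m,b}^2\gtrsim K^{-k}. \tag{SM-1}
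$$

By the symmetry of $w$, we have $\int x\,w(x)\sqrt2\sin(2\pi x_j)\,dx=\kappa_je_j$ with $\kappa_j>0$. Put $\kappa=\min_j\kappa_j$. Let $g_0$ be smooth and compactly supported, with $g_0(u)=|u|^2$ for $|u|\le d$. For $\delta=c_1K^{-\beta}$ and $v\in[-1,1]^{\mathcal M}$, set
$$
f_b(x)=\frac\lambda\kappa\, g_0(M_bx),\qquad f_{b,v}=f_b+\delta\sum_mv_m\psi_{m,b}.
$$

**Membership in the class.** The singular values of $M_b$ lie in $[1,\sqrt d]$. Hence $f_{b,v}$ has the form (2.1), with a link of Hölder norm $O(\lambda+c_1)$. For small $\lambda_0$ and $c_1$, Assumption 1 holds and $|f_{b,v}|\le\frac18$.

Integration by parts shows that, up to column signs, $B(f_b)$ contains the submatrix
$$
(2\lambda/\kappa)\,M_b^\top M_b\operatorname{diag}(\kappa_1,\dots,\kappa_d).
$$
Its $k$th singular value is at least $2\lambda$.

Also $\psi_{m,b}=K^{-d}\partial_{x_1}^d[\Psi(KM_bx-m)]$. Integrating by parts $d$ times gives
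$$
\|B(f_{b,v})-B(f_b)\|_{\rm op}\lesssim\delta K^{-d}\le c_1N^{-1/2}\le c_1\lambda .
$$
So Assumption 3 holds for small $c_1$.

**Information bounds.** Call a quadratic form *admissible* if it equals $h\mapsto\sum_{i=1}^n\mathbb E\langle h,u_i\rangle^2$ for some random functions with $|u_i|\le\varepsilon$. We have $\|f_b-f_{\bar b}\|_\infty\lesssim c_2\lambda\rho$. Together with Lemma SM-1, this shows that every admissible form $\mathcal J$ satisfies
$$
\sum_{m\in\mathcal M}\sum_{b\in\mathcal B}\mathcal J(\psi_{m,b})\lesssim NK^{-k},\qquad \mathcal J(f_b-f_{\bar b})\lesssim c_2^2 . \tag{SM-2}
$$
By Lemma SM-2, the Fisher information $I_f$ is admissible.

**Reduction to estimating $v$.** Given $b$, project $\hat f-f_b$ onto the functions $\delta\psi_{m,b}$ in $L^2(\mathcal X_0)$. Let $\hat v_m$ be the resulting coefficients, clipped to $[-1,1]$. Disjointness of the supports and (SM-1) give
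$$
\int_{\mathcal X_0}(\hat f-f_{b,v})^2\gtrsim\delta^2\mathcal L,\qquad\mathcal L=\frac1{|\mathcal M|}\sum_m(\hat v_m-v_m)^2\le4 . \tag{SM-3}
$$

Draw the $v_m$ independently, and independently of $b$, with density $\cos^2(\pi t/2)$ on $[-1,1]$. For this prior, the van Trees inequality [14] bounds the Bayes squared error below by $1/(\pi^2+\mathbb E I)$, where $I$ is the Fisher information. It applies because our likelihoods are smooth and have bounded scores. Use it for each $v_m$, conditionally on $b$ and the other coordinates. Jensen's inequality then gives
$$
\mathbb E\mathcal L\ge\frac1{\pi^2+\delta^2\bar I},\qquad\bar I=\frac1{|\mathcal M|}\sum_m\mathbb E_{b,v}\,I_{f_{b,v}}(\psi_{m,b}). \tag{SM-4}
$$

**Case I: the oracle term, for every $M$.** Fix $b=0$. Applying (SM-2) to $I_{f_{0,v}}$ for each $v$ gives $\bar I\lesssim NK^{-2k}$. With $K=\lceil N^{1/(2\beta+2k)}\rceil$, we have $\delta^2\bar I\lesssim1$. By (SM-3) and (SM-4), the risk is at least a constant times $r_{\rm or}$.

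**Case II: $M=1$.** Draw $b$ uniformly from $\mathcal B$. Lemma SM-2(c) bounds every $I_{f_{b,v}}$ by four times a single admissible form. We may therefore sum over both $m$ and $b$ in (SM-2), obtaining
$$
\bar I\lesssim\frac{NK^{-k}}{|\mathcal M||\mathcal B|}\lesssim NK^{-d-k}.
$$
The choice $K=\lceil N^{1/(2\beta+d+k)}\rceil$ gives the bound $cr_1$.

**Case III: the search term, for every $M$.** Take $K=\lceil(N/\rho^{d-k})^{1/(2\beta+d)}\rceil$. Fix a cell, and let $f_*=f_{\bar b}$ be the function at its corner. Average over $b$ in the cell and over uniform signs $v$. By (SM-2),
$$
\mathbb E_{b,v}\,I_{f_*}\Big(\delta\sum_mv_m\psi_{m,b}\Big)\lesssim\frac{\delta^2NK^{-k}}{(c_2\rho K)^{d-k}}\le c_1^2c_2^{-(d-k)}.
$$
Fix a pair $(b,v)$ for which the quantity inside the expectation is at most its average. Lemma SM-2(b) and (SM-2) give
$$
\mathrm{KL}(P_{f_*}\,\|\,P_{f_{b,\pm v}})\lesssim c_2^2+c_1^2c_2^{-(d-k)} .
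$$
Choose the constants so that both divergences are at most $\frac18$. By Pinsker's inequality, $P_{f_{b,v}}$ and $P_{f_{b,-v}}$ are within total variation $\frac12$. By (SM-1), the squared distance between the two functions on $\mathcal X_0$ is at least a constant times $\delta^2$. Le Cam's two-point bound gives risk at least $c(\rho^{d-k}/N)^{2\beta/(2\beta+d)}$. With Case I, this proves the theorem for $M\ge3$.

**Case IV: $M=2$.** Draw $b$ uniformly from $\mathcal B$, draw $v$ as in (SM-4), and take
$$
K=\Big\lceil\max\Big\{N^{\frac1{2\beta+d}},\ (N/\rho^{d-k})^{\frac1{2\beta+d+k}}\Big\}\Big\rceil .
$$
The first round is itself a one-round protocol. Write $P_f^{(1)}$ for its law. The $v_m$ are independent and centered, so Lemma SM-2(b,c) and (SM-2) yield
$$
\mathbb E_{b,v}\,\mathrm{KL}\big(P^{(1)}_{f_{\bar b}}\,\|\,P^{(1)}_{f_{b,v}}\big)\lesssim c_2^2+\delta^2NK^{-d}\le c_2^2+c_1^2 .
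$$
For small constants, the average total variation between these laws is at most $\frac1{100}$.

Consider a modified experiment. Draw the first-round transcript $\tau_1$ from $P^{(1)}_{f_{\bar b}}$, and then draw the second round from $P_{f_{b,v}}(\cdot\mid\tau_1)$. Its average total variation from the true experiment is also at most $\frac1{100}$.

In the modified experiment, $\tau_1$ is independent of $(b,v)$ given the cell. So all information about $v$ comes from the second round. Given $\tau_1$, Lemma SM-2(c) bounds this information by four times an admissible form that does not depend on $(b,v)$. Averaging over $m$ and over $b$ in the cell gives
$$
\delta^2\bar I\lesssim\frac{\delta^2NK^{-k}}{K^k(c_2\rho K)^{d-k}}\le c_1^2c_2^{-(d-k)} .
$$
Thus $\delta^2\bar I\le1$ for small $c_1$. Apply (SM-4) in the modified experiment and return to the true one, using $\mathcal L\le4$:
$$
\mathbb E\mathcal L\ge\frac1{\pi^2+1}-\frac4{100}>\frac1{20}.
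$$
By (SM-3), the risk is at least $cK^{-2\beta}$. With Case I, this gives $cr_2$. ∎

### SM3.2 Proof of Theorem 4.2

Here $|\Lambda|\lesssim K^d$, so $|\Lambda|s\le N$ for large $N$. Lemma SM-4 bounds the risk by a constant times
$$
K^{-2\beta}+\ell^{3d+1}K^{d+k}/N .
$$
Substituting $K=N^{1/(2\beta+d+k)}$ proves the theorem. ∎

### SM3.3 Proof of Theorem 4.3

Our estimators are bounded, so events of probability $O(\ell/N^2)$ contribute negligibly to the risk. Also $K\ge N^{1/(2\beta+2d)}$, so $\ell^CK^{-2\beta}\to0$ for every fixed $C$. This verifies the conditions $\Delta\le1$ and $|\Lambda|s\le N$ where they are needed below. It also ensures that the groups in the estimation round are nonempty.

**Controlling the pilot.** If $\lambda=0$, then $\Lambda=\Lambda_K$. Otherwise, by (3.1), we have $\|\hat B-B(f)\|_{\rm op}\le\eta=C\sqrt{\ell/N}$ with probability at least $1-N^{-2}$. The matrix $B(f)$ has column space $V$, so the $(k+1)$st singular value of $\hat B$ is at most $\eta$. Hence
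$$
\lambda\|\Pi_{\hat V}-\Pi_V\|_{\rm op}=\lambda\|(I-\Pi_{\hat V})\Pi_V\|_{\rm op}\le\|(I-\Pi_{\hat V})B(f)\|_{\rm op}\le2\eta .
$$
For large $C_0$, Lemma 2.1 gives
$$
\Lambda(V,0)\subseteq\Lambda,\qquad|\Lambda|\lesssim\ell^C(K^k+K^d\rho^{d-k}). \tag{SM-5}
$$
Condition on a pilot for which (SM-5) holds.

**Controlling the screening.** By Lemma 2.1, the energy of $F$ outside $\Lambda(V,0)$ is $O(K^{-2\beta})$. This bounds both $E(\Lambda\setminus S^*)$ and the energy outside $\Lambda$. Apply Lemma SM-3 to the sets $\Lambda\setminus S$, $S\in\mathcal S$. Since $\hat S$ minimizes the estimated energy,
$$
E(\Lambda\setminus\hat S)\le108\,E(\Lambda\setminus S^*)+C\Delta\ell\lesssim K^{-2\beta}+|\Lambda|\ell^3/N .
$$

**Risk upper bound.** The last round measures $O(s)$ coefficients, each with variance $O(s/N)$. Clipping cannot increase the error, because $|F|\le1$. Parseval's identity gives
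$$
\mathcal R(\hat f,f)\lesssim K^{-2\beta}+\ell^C\,\frac{K^{2k}+K^d\rho^{d-k}}N . \tag{SM-6}
$$
For $K=r_3^{-1/(2\beta)}$, this is $O(\ell^Cr_3)$.

**Two rounds.** Without the pilot, (SM-6) holds with $\rho=1$. This gives the rate $\max\{r_{\rm or},N^{-2\beta/(2\beta+d)}\}$, up to logarithms.

With the pilot and the direct fit, (SM-5) and Lemma SM-4 give
$$
\mathcal R(\hat f,f)\lesssim K^{-2\beta}+\ell^C\,\frac{K^{2k}+K^{d+k}\rho^{d-k}}N .
$$
This gives the rate $\max\{r_{\rm or},(\rho^{d-k}/N)^{2\beta/(2\beta+d+k)}\}$, up to logarithms. The smaller of the two rates is $r_2$. ∎

### SM3.4 Proof of Theorem 4.4

Define
$$
\Gamma_x(z)=p(x)(\operatorname{clip}z-F(x))+z-\operatorname{clip}z,\qquad\Phi(h)=\int_{\mathcal X}\int_{F(x)}^{h(x)}\Gamma_x(z)\,dz\,dx .
$$
The function $\Gamma_x$ vanishes at $F(x)$ and has slope in $[p_{\min},p_{\max}]$. Also $G(h)(x)=\Gamma_x(h(x))$. Writing $e=\|h-F\|$, we obtain
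$$
\tfrac12p_{\min}e^2\le\Phi(h)\le\tfrac12p_{\max}e^2,\qquad\langle G(h),h-F\rangle\ge p_{\min}e^2,\qquad\|G(h)\|\le p_{\max}e, \tag{SM-7}
$$
and
$$
\Phi(h+u)\le\Phi(h)+\langle G(h),u\rangle+\tfrac12p_{\max}\|u\|^2 . \tag{SM-8}
$$

Fix an iteration $t$ and condition on the past. Put $h=h_{t-1}$ and $a=\|F-F^\circ\|\lesssim K^{-\beta}$. Let $E$ denote the energy of the coefficients of $G(h)$.

**The residual has energy on $A_{t-1}\cup S^*$.** The function $h-F^\circ$ has all its frequencies in this set. Suppose that $e\ge2p_{\max}a/p_{\min}$. Then $\|h-F^\circ\|\le2e$, and (SM-7) gives
$$
\langle G(h),h-F^\circ\rangle\ge p_{\min}e^2-p_{\max}ea\ge\tfrac12p_{\min}e^2 .
$$
By Cauchy–Schwarz, $E(A_{t-1}\cup S^*)\ge p_{\min}^2e^2/16$. Including the opposite case, we always have
$$
e^2\lesssim E(A_{t-1})+E(S^*)+a^2 .
$$

**Screening captures a constant fraction.** Here $\Delta\lesssim K^d\ell^2J/N\le1$. Lemma SM-3, applied to $\mathcal S$, gives $E(S^*)\le108E(S_t)+C\Delta\ell$ with probability at least $1-N^{-2}$. Since $A_t$ contains both $A_{t-1}$ and $S_t$,
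$$
\Phi(h)\lesssim E(A_t)+a^2+\Delta\ell . \tag{SM-9}
$$

**The update contracts.** The measured function is the projection of $G(h)$ onto the frequencies $A_t$, plus an error $\xi$ with the same frequencies. We have $|A_t|\lesssim Js$. By (3.1) and a union bound, $\|\xi\|^2\lesssim J^3s^2\ell/N$ with probability at least $1-N^{-2}$.

Substitute the update into (SM-8). The cross terms cancel, leaving
$$
\Phi(h_t)\le\Phi(h_{t-1})-\frac{E(A_t)}{2p_{\max}}+\frac{\|\xi\|^2}{2p_{\max}} .
$$
By (SM-9), there is a constant $c\in(0,1)$, independent of $C_1$, such that
$$
\Phi(h_t)\le(1-c)\Phi(h_{t-1})+CK^{-2\beta}+C\ell^C\,\frac{K^d+K^{2k}}N .
$$
This holds for all $t$ with probability at least $1-2J/N^2$. We have $\Phi(h_0)\le p_{\max}/2$, and $(1-c)^J\le1/N$ for large $C_1$. Iterating, using (SM-7) and substituting $K$ proves the theorem. ∎

### SM3.5 Supporting Lemmas

**Lemma SM-1.** For every $u\in L^2(\mathcal X)$, the functions of Section SM3.1 satisfy
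$$
\sum_{m,b}\langle\psi_{m,b},u\rangle^2\lesssim K^{-k}\|u\|^2 .
$$

*Proof.* By duality, it suffices to show that $\|\sum\alpha_{m,b}\psi_{m,b}\|^2\lesssim K^{-k}\sum\alpha_{m,b}^2$ for all real $\alpha_{m,b}$. Define
$$
H_b=\sum_m\alpha_{m,b}\Psi(\cdot-m),\qquad G_b=\partial_1^dH_b .
$$
Extend the integral in $x'$ to $\mathbb R^k$ and apply Plancherel's theorem:
$$
\Big\|\sum_{m,b}\alpha_{m,b}\psi_{m,b}\Big\|^2\le K^{-k}\int_{\mathbb R^k}\int_{[-\frac12,\frac12]^{d-k}}\Big|\sum_b\hat G_b(\xi)e^{2\pi i\xi_1(Kb)^\top x''}\Big|^2dx''\,d\xi .
$$
The $Kb$ are distinct integer vectors. For $\xi_1\ne0$, the exponentials are therefore orthogonal on each cube of side $1/|\xi_1|$. The unit cube is covered by $\lceil|\xi_1|\rceil^{d-k}$ such cubes. The inner integral is thus at most
$$
(1+|\xi_1|^{-1})^{d-k}\sum_b|\hat G_b(\xi)|^2\lesssim\sum_b\big(|\hat G_b(\xi)|^2+|\hat H_b(\xi)|^2\big),
$$
where we used $|\hat G_b|=|2\pi\xi_1|^d|\hat H_b|$. The translates of $\Psi$ have disjoint supports, so $\int(G_b^2+H_b^2)\lesssim\sum_m\alpha_{m,b}^2$. Integrating over $\xi$ finishes the proof. ∎

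**Lemma SM-2.** Let $X$ be uniform, $Y\in\{-1,1\}$ and $|f|\le\frac12$. For an $\varepsilon$-LDP protocol and bounded $h$, let $I_f(h)$ be the Fisher information of $t\mapsto P_{f+th}$ at zero.

(a) The form $I_f$ is admissible.

(b) If $|h|\le\frac14$, then $\mathrm{KL}(P_f\|P_{f+h})\le I_f(h)$.

(c) Given all earlier messages, the Fisher information of the last round is at most $4\mathcal J(h)$. Here $\mathcal J$ is admissible and may depend on those messages, but not on $f$. In particular, a one-round protocol satisfies $I_f\le4\mathcal J$ for a single admissible $\mathcal J$.

*Proof.* We condition on the public randomness. Averaging over it preserves all three claims.

Let $\nu$ be the uniform law on $\mathcal X\times\{-1,1\}$. Define
$$
Q_i(f)=\int q_i(\tau\mid x,y)(1+yf(x))\,d\nu,\qquad\zeta_i=\frac{\int q_i(\tau\mid x,y)\,yh(x)\,d\nu}{Q_i(f)} .
$$
Then $P_f(\tau)=\prod_iQ_i(f)$. On transcripts of positive probability, $P_{f+th}(\tau)/P_f(\tau)=\prod_i(1+t\zeta_i)$, so the score is $\sum_i\zeta_i$.

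For $i\ne j$, summing over transcripts and using $\sum_\tau\prod_lq_l(\tau\mid z_l)=1$ gives
$$
\mathbb E_f[\zeta_i\zeta_j]=\int y_ih(x_i)\,y_jh(x_j)\prod_{l\ne i,j}(1+y_lf(x_l))\,d\nu^{\otimes n}=0 .
$$
The same calculation gives $\mathbb E_f\zeta_i=0$. Hence $I_f(h)=\sum_i\mathbb E_f\zeta_i^2$.

We can write $\zeta_i=\langle h,u_i\rangle$, where
$$
u_i(x)=\frac{q_i(\tau\mid x,1)-q_i(\tau\mid x,-1)}{2Q_i(f)} .
$$
Since $Q_i(f)\ge\inf_zq_i(\tau\mid z)$, privacy gives $|u_i|\le(e^\varepsilon-1)/2\le\varepsilon$. This proves (a).

For (b), note that $Q_i(f)\ge Q_i(0)/2$, so $|\zeta_i|\le\frac12$. Sum the inequalities $-\log(1+\zeta_i)\le-\zeta_i+\zeta_i^2$ and take expectations.

For (c), let $\tau^-$ be the earlier transcript, and define $Q_i^-(f)$ from it as above. Given $\tau^-$, the records are independent, and so are the last messages. User $i$'s last message has probability $Q_i(f)/Q_i^-(f)$ and score $\zeta_i-\mathbb E_f[\zeta_i\mid\tau^-]$. The conditional information is therefore at most
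$$
\sum_i\mathbb E_f[\zeta_i^2\mid\tau^-]=\sum_i\sum_{\text{last message of }i}\frac{\big(\int q_i\,yh\,d\nu\big)^2}{Q_i(f)\,Q_i^-(f)} .
$$
Each factor in the denominator is at least half its value at $f=0$. Let $\mathcal J(h)$ be the displayed expression at $f=0$. It is admissible by the bound on $u_i$. ∎

**Lemma SM-3.** Suppose that $\Delta\le1$ in Algorithm 1. Fix a family of $N^{O(1)}$ subsets of $\Lambda$. With probability at least $1-N^{-2}$, every $A$ in the family satisfies
$$
\tfrac1{18}E(A)-C\Delta\ell\le\hat E(A)\le6E(A)+C\Delta\ell .
$$

*Proof.* Let $W$ be a sum of independent $[0,1]$-valued variables. Markov's inequality applied to $e^{W}$ and $e^{-W}$ gives
$$
\mathbb P(W\ge2\mathbb EW+t)\le e^{-t},\qquad\mathbb P(W\le\tfrac12\mathbb EW-t)\le e^{-t}. \tag{SM-10}
$$

The condition $\Delta\le1$ implies $D\le N$ and $n'\ge6\ell D$. Since $\mathbb EH\le1+\ell$, we have $H\le6\ell$ with probability at least $1-N^{-3}$. On this event, group $\omega$ has at least $n'/(12\ell j_\omega)$ users. By (3.1) and a union bound, outside a further event of probability $2N^{-3}$,
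$$
|\hat\theta_\omega-\theta_\omega|\le\sigma\sqrt{j_\omega}\quad\text{for all }\omega .
$$
Assume that these inequalities hold.

*Upper bound.* If $e_\omega\ne0$, then $|\theta_\omega|\ge\sigma\sqrt{j_\omega}$ and $|\hat\theta_\omega|\le2|\theta_\omega|$. Therefore
$$
\hat E(A)\le4E(A)+\Delta\cdot\#\{\omega\in A:\ j_\omega\le\theta_\omega^2/\sigma^2\}.
$$
The count has mean at most $E(A)/\Delta$.

*Lower bound.* If $\theta_\omega^2\ge9\sigma^2j_\omega$, then $e_\omega\ge\max\{\frac49\theta_\omega^2,\Delta\}$. This always happens when $\theta_\omega^2\ge9\Delta$. With $A'=\{\omega\in A:\theta_\omega^2<9\Delta\}$, we get
$$
\hat E(A)\ge\tfrac49E(A\setminus A')+\Delta\cdot\#\{\omega\in A':\ j_\omega\le\theta_\omega^2/(9\sigma^2)\}.
$$
This count has mean at least $E(A')/(9\Delta)-1$.

Both counts are sums of independent indicators. Apply (SM-10) to them unconditionally, with $t=C\ell$, and take a union bound over the family. ∎

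**Lemma SM-4.** Suppose that $\Lambda(V,0)\subseteq\Lambda$ and $|\Lambda|s\le N$. With at least $n/3$ users, the direct fit (3.2) has risk $O(K^{-2\beta}+|\Lambda|s\ell/N)$. The same holds for (3.3) when $\Lambda=\Lambda_K$.

*Proof.* Put $\varpi=1$ for (3.2), and $\varpi=p$ for (3.3). For $h\in\mathcal H$, the square $h^2$ has frequencies of length at most $2K$. Thus the mean of either criterion is
$$
\int(h-F)^2\varpi-\int F^2\varpi .
$$
By Lemma 2.1, some $h^\circ\in\mathcal H$ satisfies $\|h^\circ-F\|\lesssim K^{-\beta}+1/N$.

There are $O(|\Lambda|)$ measured statistics. Their errors are independent, with variance proxy $O(|\Lambda|/N)$. Also $\|h^2-(h^\circ)^2\|\le4\|h-h^\circ\|$. By Parseval's identity, the centered difference between the criteria at $h$ and $h^\circ$ is sub-Gaussian with variance proxy $O(|\Lambda|\,\|h-h^\circ\|^2/N)$.

Put $\gamma^2=|\Lambda|s\ell/N$. A union bound over $\mathcal H$ shows that, with probability at least $1-N^{-2}$, the minimizer $\hat h$ satisfies
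$$
p_{\min}\|\hat h-F\|^2\le p_{\max}\|h^\circ-F\|^2+C\gamma\|\hat h-h^\circ\| .
$$
The triangle inequality then gives $\|\hat h-F\|^2\lesssim K^{-2\beta}+\gamma^2$. On the remaining event, the loss is at most $9$. ∎
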